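# Accelerated Stochastic Optimization with Smooth Losses: Optimal Rates and a Speed Limit at Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, accelerated stochastic dynamics can forget their initial condition at any polynomial rate. We determine how much of this speed can be realized with $n$ samples. The objective is convex, the individual losses are smooth but possibly non-convex, and the only assumption on the noise is a gradient variance of at most $\sigma^2$. Up to logarithmic factors, the dimension-free minimax error is $\sigma/\sqrt n+n^{-a}$, where $a=2$, $7/2$ and $5$ for losses with Lipschitz derivatives up to order one, two and three. Beyond order three the exponent stays at $5$, although it grows without bound in noiseless optimization. For strongly convex objectives, the corresponding powers of the condition number are $1/2$, $2/7$ and $1/5$. The rates are attained by a one-pass discretization of an accelerated stochastic differential equation (SDE) that uses spectrally clipped Hessians. The lower bounds hold for every estimator, even one that sees each loss as a whole function.

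## 1. Introduction

Consider the stochastic optimization problem

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\mathbb E[\tilde f(x;\xi)], \tag{1.1}$$

where $\mathcal X\subset\mathbb R^d$ is convex, $f$ is $\mu$-strongly convex, and $\nabla\tilde f(x;\xi)$ has variance at most $\sigma^2$ at each fixed $x$. The losses $\tilde f(\cdot;\xi)$ need not be convex. Xu et al. (2018) modeled accelerated stochastic mirror descent for (1.1) by an SDE, whose unconstrained Euclidean form is

$$\mathrm dX_t=\dot\beta_t(Z_t-X_t)\mathrm dt,\qquad \mathrm dZ_t=-\dot\beta_t(Z_t-X_t)\mathrm dt-\frac{\dot\beta_t}{\mu}\big(\nabla f(X_t)\mathrm dt+\boldsymbol\sigma_t\mathrm dB_t\big). \tag{1.2}$$

With $\beta_t=a\log t$ and bounded noise, their analysis gives the error $O(t^{-a}+\sigma^2/(\mu t))$ for any fixed $a>1$. Their discrete-time algorithms all have $a=2$.

Without noise, the gap between continuous and discrete time is well understood. Faster flows can be discretized when $f$ is smoother (Wibisono et al., 2016), and a Lipschitz $p$-th derivative yields the optimal exponent $(3p+1)/2$. With noise, the existing higher-order methods also assume that the stochastic Hessians and higher derivatives are accurate in operator norm. Bounded gradient variance does not imply this. We therefore ask how fast any method can be under the gradient variance assumption alone, and whether smoother losses always allow a faster rate.

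**Our Contributions:** We answer both questions up to logarithmic factors. Let $\mathcal X$ have diameter $R$, let the $p$-th derivative of each loss be $LR^{1-p}$-Lipschitz for all $p\le P$, and put $\kappa=L/\mu$. The cost of reaching accuracy $\epsilon\le\mu R^2$ is as follows.

| Order of smoothness | $P=1$ | $P=2$ | $P=3$ | $P\ge4$ |
|---|---|---|---|---|
| Exact $P$-th order oracle calls that suffice | $\kappa^{1/2}$ | $\kappa^{2/7}$ | $\kappa^{1/5}$ | $\kappa^{2/(3P+1)}$ |
| Samples that are necessary and sufficient, added to $\sigma^2/(\mu\epsilon)$ | $\kappa^{1/2}$ | $\kappa^{2/7}$ | $\kappa^{1/5}$ | $\kappa^{1/5}$ |

- We design an algorithm that attains the last row (Theorem 4.5). It evaluates one gradient and one Hessian per sample and needs no separate assumption on the Hessian noise.
- We prove matching lower bounds against all estimators (Theorem 5.1). They cover implicit schemes, empirical risk minimization and methods that make any number of passes over the data.
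- We show that acceleration has a speed limit, because the bound $\kappa^{1/5}$ already holds for quartic polynomial losses. If $f$ is convex only on $\mathcal X$, and not on a neighborhood of it, the limit arrives one order earlier, at $\kappa^{2/7}$.

Section 2 discusses earlier work, and Section 3 introduces the model and the dynamics. Sections 4 and 5 give the algorithm and the lower bounds, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and for the operator norms that it induces on matrices and derivatives. The unit ball is $\mathbb B$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. For a random vector $Z$, let $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. A symmetric matrix has positive and negative parts $H=H_+-H_-$. The letters $C,c_0,c_1,\dots$ denote positive absolute constants.

## 2. Related Work

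The description of acceleration by differential equations was developed by Su et al. (2014) and Wibisono et al. (2016), and extended to SDEs by Krichene & Bartlett (2017) and Xu et al. (2018). Among stochastic first-order methods, the multistage AC-SA algorithm of Ghadimi & Lan (2013) is optimal, with complexity $O(\sqrt\kappa\log(1/\epsilon)+\sigma^2/(\mu\epsilon))$.

For exact higher-order oracles, the exponent $(3p+1)/2$ was obtained by Monteiro & Svaiter (2013), Gasnikov et al. (2019), Carmon et al. (2022) and Kovalev & Gasnikov (2022). Arjevani et al. (2019) proved that it is optimal. Nesterov (2021) observed that convexity lets a second-order method exploit third-order smoothness; see also Kamzolov & Gasnikov (2020).

Stochastic second-order acceleration was studied by Antonakopoulos et al. (2022) and Agafonov et al. (2024). The latter obtain the error $O(\sigma/\sqrt n+\sigma_2/n^2+1/n^3)$, where $\sigma_2$ bounds the Hessian noise in operator norm. In our setting $\sigma_2$ can be of order one while $\sigma$ is arbitrarily small.

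Access to whole sample functions is the global oracle model of Foster et al. (2019). They show that convex losses allow stationary points to be found with polylogarithmic dependence on $\kappa$, and they ask whether convexity of the losses can be dropped from their analysis. For function values on a bounded set, our lower bounds show that dropping it makes the dependence polynomial. Lower bounds based on random rotations, such as those of Arjevani et al. (2023), do not apply to this model, because a whole sample function exposes the rotation. Our construction is closer in spirit to hardness results for adaptive data analysis (Hardt & Ullman, 2014).

Our algorithm uses several known devices:

- linear coupling (Allen-Zhu & Orecchia, 2014), with amortized inner iterations as in Kovalev & Gasnikov (2022);
- trust-region Newton steps for stable Hessians (Karimireddy et al., 2018);
- increasing regularization (Allen-Zhu, 2018; Davis et al., 2021);
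- multilevel debiasing of proximal points (Blanchet & Glynn, 2015; Asi et al., 2021).

The new ingredients are the use of clipped Hessians under a directional variance bound, and the construction that hides a worst-case function inside smooth losses.

## 3. Sample Complexity and Continuous-time Dynamics

### 3.1. Preliminaries

Let $\mathcal X$ be compact and convex with diameter at most $R$, and let $\mathcal U=\mathcal X+R\mathbb B$. Fix a minimizer $x^*$ of (1.1) and write $f^*=f(x^*)$.

**Assumption 3.1.** Every loss is twice continuously differentiable on $\mathcal U$, and the following conditions hold.

(i) $\nabla^2f(x)\succeq\mu I$ for all $x\in\mathcal U$, where $\mu\ge0$.

(ii) $\|\nabla\tilde f(x;\xi)-\nabla f(x)\|_{L^2}\le\sigma$ for each fixed $x\in\mathcal U$.

(iii) For $p=1,2,3$, the $p$-th derivative of every loss is $L_p$-Lipschitz on $\mathcal U$. Here $0<L_1<\infty$. Setting $L_2$ or $L_3$ to $\infty$ removes the corresponding requirement.

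We write (i′) for the weaker version of (i) in which $\mathcal U$ is replaced by $\mathcal X$.

**Definition 3.2.** An estimator is a possibly randomized map from $n$ independent losses, given as functions, to a point $\hat x\in\mathcal X$. It may depend on $d$, $\mathcal X$ and all parameters. The sample complexity $\mathsf N(\epsilon)$ is the least $n$ such that, for every $d$ and $\mathcal X$, some estimator achieves $\mathbb P(f(\hat x)-f^*\le\epsilon)\ge2/3$ on every problem satisfying Assumption 3.1.

To treat convex and strongly convex objectives together, define

$$\bar\mu=\max\Big\{\mu,\frac{\epsilon}{R^2}\Big\},\qquad \mathcal T(\gamma)=\min_{p\in\{1,2,3\}}\Big(\frac{L_pR^{p-1}}{\gamma}\Big)^{\frac2{3p+1}}. \tag{3.1}$$

**Definition 3.3.** The Moreau envelope of a convex function $F$ on a compact convex set $\mathcal K$ is $F^\eta(y)=\min_{u\in\mathcal K}\{F(u)+\frac\eta2\|u-y\|^2\}$.

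The envelope is convex in $y$ and nondecreasing in $\eta$. Its gradient is $\eta(y-\bar y)$, where $\bar y$ is the minimizing point. We also need a standard inequality. If $\nabla F$ is $\eta$-Lipschitz on $\mathcal K$, $x\in\mathcal K$ and $x^+=\Pi_{\mathcal K}(x-(\nabla F(x)+e)/\eta)$, then

$$F(x^+)\le F^\eta(x)+\frac{\|e\|^2}{2\eta}. \tag{3.2}$$

Indeed, smoothness, convexity and the optimality of the projection give $F(x^+)\le F(u)+\frac\eta2\|u-x\|^2+\langle e,u-x^+\rangle-\frac\eta2\|u-x^+\|^2$ for every $u\in\mathcal K$.

### 3.2. SDE-based Dynamics

Let $\phi=f^\lambda-f^*$, with the envelope taken over $\mathcal X$. We run a variant of (1.2) on $\phi$ at constant speed, and use restarts in place of the damping of $Z_t$:

$$\mathrm dX_t=\tau(Z_t-X_t)\mathrm dt,\qquad \mathrm dZ_t=-\frac{\tau}{2\gamma}\big(\nabla\phi(X_t)\mathrm dt+\boldsymbol\sigma_t\mathrm dB_t\big). \tag{3.3}$$

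By Itô's formula and convexity, the Lyapunov function $\phi(X_t)+\gamma\|Z_t-x^*\|^2$ has drift at most $-\tau\phi(X_t)+\tau^2\operatorname{tr}(\boldsymbol\sigma_t^\top\boldsymbol\sigma_t)/(4\gamma)$. This calculation only motivates the algorithm; all proofs below are in discrete time.

Evaluating $\nabla\phi$ means taking an implicit step on $f$. The task is to carry out this step with few samples and with nearly zero-mean error.

## 4. A New Accelerated Algorithm

Throughout Sections 4.1 and 4.2, fix $\lambda>0$ and $0<\rho\le R$ such that

$$L_p\rho^{p-1}\le\lambda\quad\text{for some }p\in\{1,2,3\}, \tag{4.1}$$

and put $B=1+\sigma^2/(\lambda\rho)^2$.

### 4.1. Newton Steps with Clipped Hessians

Condition (4.1) makes the regularized Hessian stable at scale $\rho$. It also makes a stochastic Hessian accurate in every fixed direction.

**Lemma 4.1.** For $x,x'\in\mathcal X$ with $\|x'-x\|\le\rho$ and every fixed $u\in\mathbb R^d$,

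$$\nabla^2f(x')+\lambda I\preceq2(\nabla^2f(x)+\lambda I),\qquad \|(\nabla^2\tilde f(x;\xi)-\nabla^2f(x))u\|_{L^2}\le\Big(\lambda+\frac{2\sigma}\rho\Big)\|u\|.$$

If (4.1) holds with $p\le2$, condition (i′) suffices.

A stochastic Hessian may still have large negative eigenvalues in directions that depend on the sample. The next lemma shows that deleting them preserves directional accuracy.

**Lemma 4.2.** Let $H\succeq0$ be fixed. Let $\hat H$ be a random symmetric matrix with $\|\hat H\|\le L_1$ and $\|(\hat H-H)u\|_{L^2}\le\delta\|u\|$ for every fixed $u$. Then, for every $a>0$ and every fixed $u$,

$$\|(\hat H_+-H)u\|_{L^2}\le\big[a+\delta\big(3+\log(1+L_1/a)\big)\big]\|u\|.$$

For $y\in\mathcal X$, let $\psi(x)=f(x)+\frac\lambda2\|x-y\|^2$. Let $\bar y$ be its minimizer on $\mathcal X$, and let $\bar y_r$ be its minimizer on $\mathcal K_r=\mathcal X\cap(y+r\mathbb B)$. Trust-region steps with clipped Hessians give the following result.

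**Lemma 4.3.** For $0<w\le\rho\le r$, there is a procedure $\mathrm{Newton}(y,r,w)$ that uses $\tilde O(Br^2/w^2)$ samples and returns $x\in\mathcal K_r$ with

$$\mathbb E[\psi(x)-\psi(\bar y_r)]\le\lambda w^2/2,\qquad\text{and hence}\qquad\|x-\bar y_r\|_{L^2}\le w.$$

The hidden factor is polylogarithmic in $2+B+r/w+L_1/\lambda$.

### 4.2. A Nearly Unbiased Implicit Step

The output of Newton is biased, and the right radius $r$ is unknown. A doubling search followed by a multilevel estimator removes both difficulties.

**Lemma 4.4.** There is a procedure $\mathrm{Prox}(y)$ that returns $\hat y\in\mathbb R^d$ with

$$\|\hat y-\bar y\|_{L^2}\le\rho,\qquad\|\mathbb E\hat y-\bar y\|\le\rho^2/R.$$

Its expected number of samples is $\tilde O\big(B(1+\|y-\bar y\|^2/\rho^2)\big)$. The hidden factor is polylogarithmic in $2+B+R/\rho+L_1/\lambda$.

### 4.3. Hybrid Euler Discretization

We now discretize (3.3), using $\lambda(y-\hat y)$ as the noisy gradient of $\phi$. Every call to a procedure draws fresh samples.

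**Algorithm 1** Accelerated Stochastic Dynamics with Clipped Hessians

1. **Input:** $x\in\mathcal X$ and $\epsilon>0$. Set $\Delta_0=\epsilon+L_1R^2+\sigma R$.
2. Set $x\leftarrow\Pi_{\mathcal X}\big(x-\nabla\tilde f(x;\xi)/(L_1+\sigma/R)\big)$.
3. **For** $\Delta=\Delta_0,\Delta_0/2,\dots$, up to and including the first value that is at most $\epsilon/10$:
   - Set $\gamma=\max\{\Delta/R^2,\mu/4\}$, $\tau=1/\max\{3,\mathcal T(\gamma/2)\}$ and $\lambda=\gamma/(2\tau^2)$.
   - Set $\rho=\sqrt{\tau\Delta/(6\lambda)}$, $K=\lceil8/\tau\rceil$ and $x_0=z_0=x$.
   - **For** $k=0,\dots,K-1$:
     - $y_k=(1-\tau)x_k+\tau z_k$ and $\hat y_k=\mathrm{Prox}(y_k)$;
     - $x_{k+1}=\Pi_{\mathcal X}(\hat y_k)$ and $z_{k+1}=\Pi_{\mathcal X}\big(z_k-(y_k-\hat y_k)/(4\tau)\big)$.
   - Set $x\leftarrow\frac1K\sum_{k<K}x_k$.
4. **Output:** $\mathrm{Newton}(x,\sqrt{\epsilon/\lambda},\rho)$, with the last values of $\lambda$ and $\rho$.

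**Theorem 4.5.** Under Assumption 3.1, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $4/5$. Its expected number of samples, and also $\mathsf N(\epsilon)$, is at most

$$\tilde O\Big(1+\frac{\sigma^2}{\bar\mu\epsilon}+\mathcal T(\bar\mu)\Big).$$

The hidden factor is polylogarithmic in $2+(L_1R^2+\sigma R)/\epsilon$ and does not depend on $d$. Under (i′), the same holds with the minimum in (3.1) restricted to $p\le2$.

**Remark 4.6.** For $\mu=0$, the error after $n$ samples is

$$\tilde O\Big(\frac{\sigma R}{\sqrt n}+\min\Big\{\frac{L_1R^2}{n^2},\frac{L_2R^3}{n^{7/2}},\frac{L_3R^4}{n^5}\Big\}\Big).$$

For quadratic losses, even indefinite ones, $L_2=0$ and the dependence on $L_1$ is polylogarithmic.

**Remark 4.7.** Higher-order smoothness of the individual losses enters only through the second inequality of Lemma 4.1. Suppose instead that only $f$ has Lipschitz higher derivatives, and that the stochastic Hessians satisfy the hypothesis of Lemma 4.2 with some $\delta\le L_1$. Requiring $1/\tau\ge\sqrt{2\delta/\gamma}$ gives $\lambda\ge\delta$, so the theorem holds with the extra term $\sqrt{\delta/\bar\mu}$. The resulting error is $\tilde O(\sigma R/\sqrt n+\delta R^2/n^2+L_2R^3/n^{7/2})$. Up to logarithmic factors, this improves the last exponent of Agafonov et al. (2024) and replaces operator norm noise by directional noise.

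*Proof of Theorem 4.5.* In each stage, $\rho^2=\tau^3\Delta/(3\gamma)\le\tau^3R^2$. If $p$ attains the minimum in $\mathcal T(\gamma/2)$, then $L_pR^{p-1}\le\frac\gamma2\tau^{-(3p+1)/2}$. Together these imply (4.1).

We show by induction that $\mathbb E\phi(x_0)\le\Delta$ at the start of each stage. For the first stage, this follows from (3.2) and the fact that $f^\lambda\le f$ on $\mathcal X$.

Define the discrete Lyapunov function

$$\mathcal E_k=\phi(x_k)+\gamma\|z_k-x^*\|^2.$$

Since $\lambda\ge9\gamma/2\ge\mu$, strong convexity gives $\phi(x)\ge\frac\mu4\|x-x^*\|^2$. Also $\|x_0-x^*\|\le R$. Hence $\mathbb E\mathcal E_0\le2\Delta$ for either value of $\gamma$.

Let $\bar y_k$ be the proximal point of $y_k$, and write $r_k=\|y_k-\bar y_k\|$ and $e_k=\hat y_k-\bar y_k$. The definition of the envelope, the convexity of $\phi$ and the nonexpansiveness of projections give

$$\begin{aligned}
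\phi(x_{k+1})&\le f(\bar y_k)-f^*+\tfrac\lambda2\|e_k\|^2=\phi(y_k)-\tfrac\lambda2r_k^2+\tfrac\lambda2\|e_k\|^2,\\
\phi(y_k)&\le(1-\tau)\phi(x_k)+\tau\lambda\langle y_k-\bar y_k,z_k-x^*\rangle,\\
\gamma\|z_{k+1}-x^*\|^2&\le\gamma\|z_k-x^*\|^2-\tau\lambda\langle y_k-\hat y_k,z_k-x^*\rangle+\tfrac\lambda4\big(r_k^2+\|e_k\|^2\big).
\end{aligned}$$

Adding them yields

$$\mathcal E_{k+1}\le\mathcal E_k-\tau\phi(x_k)-\tfrac\lambda4r_k^2+\tfrac{3\lambda}4\|e_k\|^2+\tau\lambda\langle e_k,z_k-x^*\rangle.$$

By Lemma 4.4, the last two terms have conditional expectation at most $(\frac34+\tau)\lambda\rho^2\le\tau\Delta/4$. Therefore

$$\sum_{k<K}\mathbb E\Big[\tau\phi(x_k)+\frac\lambda4r_k^2\Big]\le2\Delta+\frac{K\tau\Delta}4. \tag{4.2}$$

Since $K\tau\ge8$, the averaged point satisfies $\mathbb E\phi(x)\le\Delta/2$. The function $\gamma\mapsto\gamma\mathcal T(\gamma/2)^2$ is nondecreasing, so $\lambda$ does not increase from one stage to the next. Neither does $\phi$, and the induction is complete.

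Since $K\tau\le9$, inequality (4.2) also gives $\sum_k\mathbb Er_k^2\le17\Delta/\lambda=102\rho^2/\tau$. By Lemma 4.4, the expected cost of a stage is

$$\tilde O\Big(\frac B\tau\Big)=\tilde O\Big(\frac1\tau+\frac{\sigma^2}{\gamma\Delta}\Big).$$

All stages have $\Delta>\epsilon/20$ and $\gamma\ge\bar\mu/20$, and there are logarithmically many of them. The quantities $B$, $R/\rho$ and $L_1/\lambda$ are bounded by polynomials in $\Delta_0/\epsilon$. In the final call, $r=\sqrt{\epsilon/\lambda}$ satisfies $1\le r^2/\rho^2\le120/\tau$, so this call also costs $\tilde O(B/\tau)$. This proves the bound on the expected number of samples.

By Markov's inequality, the last averaged point has $\phi(x)\le\epsilon/2$ with probability at least $9/10$. In that case its proximal point is within distance $r$ of it, so $\min_{\mathcal K_r}\psi=f^\lambda(x)\le f^*+\epsilon/2$. The final call has expected error at most $\lambda\rho^2/2\le\epsilon/20$, so its error is at most $\epsilon/2$ with probability at least $9/10$. Since $f\le\psi$, the output is $\epsilon$-optimal with probability at least $4/5$.

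Finally, stopping at ten times the bound on the expected cost loses probability at most $1/10$. This gives the bound on $\mathsf N(\epsilon)$. □

## 5. Lower Bounds for All Estimators

For $S\ge0$ and $\sigma>0$, write

$$\mathcal L(S)=\frac{\sigma^2}{\bar\mu\epsilon}+\frac{S}{\log(2+S+\bar\mu R/\sigma)}.$$

**Theorem 5.1.** Suppose that $\sigma>0$ and $L_1\ge2400\bar\mu$.

(a) $\mathsf N(\epsilon)\ge c_0\mathcal L(\mathcal T(\bar\mu))$, even if $\mathcal X$ is restricted to be a ball.

Suppose further that $L_p=LR^{1-p}$ for $p=1,2,3$, and let $\kappa=L/\bar\mu$.

(b) At least $c_0\mathcal L(\kappa^{1/5})$ samples are needed, even if $\mathcal X$ is a ball and every loss is a polynomial of degree at most four.

(c) Under (i′), at least $c_0\mathcal L(\kappa^{2/7})$ samples are needed, even if every loss is a polynomial of degree at most three.

**Remark 5.2.** Each part matches Theorem 4.5 up to logarithmic factors. In (b) and (c), all derivatives above the degree of the polynomial vanish, so no assumption on them can improve the rate. Some dependence on $1/\sigma$ in the denominator is unavoidable, because one noiseless sample reveals $f$. That dependence is only logarithmic, so any inverse-polynomial noise level imposes the speed limit.

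**Remark 5.3.** Theorem 5.1 of Xu et al. (2018) states the smoothness-free bound $O(\mathcal E_0/k^2+\sigma^2/(\mu k))$ for an implicit scheme. For $\epsilon=\mu R^2$, the instances of part (a) have $\mathcal E_0=O(\mu R^2)$ at the starting point $0$. Thus no estimator satisfies such a bound if the losses may be non-convex and the noise conditions are imposed only at fixed points. The difficulty is that an implicit step evaluates a stochastic gradient at a point that depends on the same sample.

The construction hides a vector of signs. Each sample misses only a small fraction of the signs, but any $n$ samples miss one sign in common. Repeated tensor squaring magnifies the effect of that sign until it moves the minimizer by a constant multiple of $R$.

### 5.1. Hidden Directions

Fix integers $n\ge1$, $T\ge2$ and $m\ge2n$, and put $\theta=n/m$. Let $W=\{1,\dots,m\}^n$. Define the Euclidean spaces

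$$E_0=\mathbb R^W,\qquad E_t=E_{t-1}\otimes E_{t-1},\qquad\mathbb R^d=E_1\oplus\dots\oplus E_T.$$

In this section, $x_t$ denotes the component of $x$ in $E_t$. For $s\in\{\pm1\}^W$, define the unit vectors

$$v_0=s/\sqrt{|W|},\qquad v_t=v_{t-1}\otimes v_{t-1}\in E_t.$$

Let $P$ be the orthogonal projection of $\mathbb R^d$ onto the span of $v_1,\dots,v_T$.

A sample is a uniformly random index $i\in\{1,\dots,m\}$. Let $W_i$ be the set of words in $W$ that contain $i$. Let $v^{(i)}$ be $v_0$ with its coordinates in $W_i$ set to zero. Let $Q_i$ be the orthogonal projection of $E_0$ onto the span of $v^{(i)}$ and the coordinate vectors indexed by $W_i$, and set

$$P_i=\bigoplus_{t=1}^TQ_i^{\otimes2^t}.$$

Neither $v^{(i)}$ nor $P_i$ depends on the signs in $W_i$.

**Lemma 5.4.** We have $\|v^{(i)}\otimes v^{(i)}-v_1\|\le2\sqrt\theta$. For every fixed $x$, we also have $\|(P_i-P)x\|_{L^2}\le\sqrt{2\theta}\,\|x\|$.

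### 5.2. Smooth Losses

Define $\chi$ by $\chi(0)=0$ and

$$\chi'(z)=\frac{z-\arctan z}{1-\pi/4}\ \text{ in case (a)},\qquad\chi'(z)=z^3\ \text{ in case (b)},\qquad\chi'(z)=z^2\ \text{ in case (c)}.$$

In every case $\chi'(1)=1$. The function $\chi$ is convex on $\mathbb R$ in cases (a) and (b), and on $[0,\infty)$ in case (c).

**Lemma 5.5.** For $1\le t<T$, there is a $C^3$ function $\Gamma_t$ on $E_t\oplus E_{t+1}$, not depending on $s$, such that $\nabla\Gamma_t(0)=0$ and

$$\Gamma_t(uv_t,u'v_{t+1})=\chi(u-u')\qquad\text{for all }s\text{ and all }u,u'\in\mathbb R.$$

In case (a), its first three derivatives are $C$-Lipschitz. In cases (b) and (c), it is a homogeneous polynomial of degree four and three respectively, and its top derivative has norm at most $C$.

Put

$$\gamma=600\bar\mu,\qquad h=\frac R{2T^{3/2}},\qquad\alpha_t=\frac{(T-t)(T-t-1)}{T^2}\quad(0\le t\le T),\qquad A=\alpha_0\gamma T^2h.$$

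The losses are

$$\tilde f(x;i)=g(P_ix)-A\langle v^{(i)}\otimes v^{(i)},x_1\rangle+\gamma\|x\|^2,\qquad g(y)=\gamma T^2h^2\sum_{t=1}^{T-1}\alpha_t\Gamma_t\Big(\frac{y_t}h,\frac{y_{t+1}}h\Big). \tag{5.1}$$

Write $u_t=\langle v_t,x_t\rangle$. We compare the mean $f$ of these losses with

$$\bar f(x)=g(Px)-Au_1+\gamma\|x\|^2=\gamma T^2h^2\sum_{t=1}^{T-1}\alpha_t\chi\Big(\frac{u_t-u_{t+1}}h\Big)-Au_1+\gamma\|x\|^2. \tag{5.2}$$

This is a weighted version of the chain functions used in deterministic lower bounds (Nesterov, 2004; Arjevani et al., 2019).

### 5.3. Proof of Theorem 5.1

*Step 1: the statistical term.* On $[-R/2,R/2]$, take $\tilde f(x;\xi)=\frac\gamma2x^2-\xi x$ with $\xi\sim N(\pm2\sqrt{\gamma\epsilon},\sigma^2)$. Both problems satisfy Assumption 3.1, and their sets of $\epsilon$-optimal points are disjoint. By Pinsker's inequality, the laws of $n$ samples are within total variation distance $2\sqrt{n\gamma\epsilon}/\sigma$. Success requires this distance to be at least $1/3$, so $n\ge\sigma^2/(36\gamma\epsilon)$. In particular, at least one sample is needed.

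Let $S$ be $\mathcal T(\bar\mu)$, $\kappa^{1/5}$ or $\kappa^{2/7}$ in the three cases, and let $T=\lfloor c_1S\rfloor$. By the last observation, we may assume that $T\ge2$. It remains to rule out every $n$ with

$$1\le n\le\frac{c_2T}{\log(2+T+\bar\mu R/\sigma)}. \tag{5.3}$$

*Step 2: smoothness.* Each block $y_t$ occurs in at most two terms of $g$, and $0\le\alpha_t\le1$. In case (a), Lemma 5.5 therefore shows that, for $p=1,2,3$, the $p$-th derivative of $g$ has Lipschitz constant at most

$$C\gamma T^2h^{1-p}\le C'\gamma T^{(3p+1)/2}R^{1-p}.$$

The same bound holds with $p=3$ in case (b) and with $p=2$ in case (c). By homogeneity, the three Lipschitz constants on $2R\mathbb B$ are then at most $C\gamma T^5R^{1-p}$ in case (b) and $C\gamma T^{7/2}R^{1-p}$ in case (c).

For small $c_1$, all these constants are at most $L_p/2$. Since $\|P_i\|\le1$ and $2\gamma\le L_1/2$, the losses satisfy (iii) on $2R\mathbb B$. Moreover, in every case there is a number $\ell=C\gamma T^5\ge\gamma$, independent of $m$, such that

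$$A\le\ell R,\qquad\|\nabla^2g\|\le\ell,\qquad\|\nabla^3g\|\le\ell/R\qquad\text{on }2R\mathbb B.$$

*Step 3: the minimizer of $\bar f$.* Let $x^s$ have components $x^s_t=h(T-t)v_t$, so that $\|x^s\|\le R/2$. At $x^s$, all differences $u_t-u_{t+1}$ equal $h$. The derivative of (5.2) along $v_t$ is thus

$$\gamma T^2h(\alpha_t-\alpha_{t-1})+2\gamma h(T-t)=0.$$

The derivatives orthogonal to the $v_t$ also vanish, so $\nabla\bar f(x^s)=0$.

In cases (a) and (b), take $\mathcal X=\frac R2\mathbb B$. Then $\nabla^2\bar f\succeq2\gamma I$ everywhere.

In case (c), let $\mathcal X$ be the convex hull of the points $x^{s'}$ over all sign vectors $s'$. At $x^{s'}$ we have $u_t=h(T-t)\langle v_0,v_0'\rangle^{2^t}$, where $v_0'=s'/\sqrt{|W|}$. This sequence is nonincreasing in $t\ge1$. Hence $u_t\ge u_{t+1}$ throughout $\mathcal X$, and $\nabla^2\bar f\succeq2\gamma I$ on $\mathcal X$.

In all cases, $\mathcal X$ does not depend on $s$, the set $\mathcal U$ lies in $2R\mathbb B$, and

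$$\bar f(x)-\bar f(x^s)\ge\gamma\|x-x^s\|^2\qquad(x\in\mathcal X). \tag{5.4}$$

*Step 4: variance and convexity.* Fix $x\in2R\mathbb B$. Then

$$\nabla\tilde f(x;i)-\nabla\bar f(x)=P_i\big(\nabla g(P_ix)-\nabla g(Px)\big)+(P_i-P)\nabla g(Px)-A\big(v^{(i)}\otimes v^{(i)}-v_1\big).$$

The vector $\nabla g(Px)$ does not depend on $i$ and has norm at most $2\ell R$. Lemma 5.4 gives

$$\|\nabla\tilde f(x;i)-\nabla\bar f(x)\|_{L^2}\le8\sqrt\theta\,\ell R. \tag{5.5}$$

Similarly, for every fixed unit vector $e$,

$$\big|e^\top(\nabla^2f(x)-\nabla^2\bar f(x))e\big|\le\mathbb E\Big[\frac\ell R\|(P_i-P)x\|+2\ell\|(P_i-P)e\|\Big]\le6\sqrt\theta\,\ell. \tag{5.6}$$

Choose the smallest $m$ for which $\sqrt\theta\,\ell\le\min\{\sigma/(8R),\gamma/5000\}$. Then

$$2n\le m\le CnT^{10}(1+\bar\mu R/\sigma)^2. \tag{5.7}$$

Now (5.5) gives (ii), and (5.6) gives (i), or (i′) in case (c). Since $f(0)=\bar f(0)=0$, inequality (5.5) also gives $|f-\bar f|\le\gamma R^2/1200$ on $\frac R2\mathbb B$. As $\epsilon\le\gamma R^2/600$, it follows from (5.4) that every $\epsilon$-optimal point of $f$ satisfies

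$$\|x-x^s\|\le R/\sqrt{300}<R/16. \tag{5.8}$$

For Remark 5.3, note also that $\bar f(0)-\bar f(x^s)\le AhT\le\gamma R^2/4$.

*Step 5: indistinguishability.* Let the samples be $i_1,\dots,i_n$. The word $(i_1,\dots,i_n)$ lies in every $W_{i_j}$. Let $s'$ be $s$ with the sign of this word reversed. Then $s$ and $s'$ produce exactly the same $n$ loss functions.

Let $t_0=\lceil n\log_2m\rceil$. By (5.3) and (5.7), $t_0\le T/2$ when $c_2$ is small. For $t\ge t_0$, the vectors $v_t$ and $v_t'$ associated with $s$ and $s'$ satisfy

$$\langle v_t,v_t'\rangle=(1-2m^{-n})^{2^t}\le e^{-2}.$$

Consequently,

$$\|x^s-x^{s'}\|^2\ge2(1-e^{-2})h^2\sum_{t=t_0}^T(T-t)^2\ge2(1-e^{-2})\frac{R^2}{96}\ge\frac{R^2}{64}.$$

By (5.8), no point is $\epsilon$-optimal for both $s$ and $s'$.

Finally, draw $s$ uniformly at random, and condition on the sample indices and on the estimator's internal randomness. The map $s\mapsto s'$ pairs up equally likely sign vectors for which the estimator has the same output. Its average success probability is therefore at most $1/2$, so its success probability is at most $1/2$ for some $s$. □

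## 6. Conclusions

We have determined, up to logarithmic factors, the dimension-free sample complexity of convex and strongly convex stochastic optimization with smooth losses and bounded gradient variance. Through order three, it equals the statistical term plus the complexity of noiseless higher-order optimization. Further smoothness gives no polynomial gain, so the arbitrarily fast rates of the continuous-time dynamics cannot be attained by any discretization.

Three questions remain open. The logarithmic factors in the two bounds do not match. The hard instances have dimension doubly exponential in $T$, so they do not determine the complexity in moderate dimension. Our results are also Euclidean, and the corresponding limits for general mirror maps are not addressed here.

## A. Proofs of the Lemmas in Section 4

*Proof of Lemma 4.1.* For $p=1,2$, the first inequality follows from $\nabla^2f(x')\preceq\nabla^2f(x)+\lambda I$ and $\nabla^2f(x)\succeq0$. For $p=3$, we follow Nesterov (2021). Taylor's theorem gives

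$$\nabla^2f(x')+\nabla^2f(2x-x')\preceq2\nabla^2f(x)+L_3\rho^2I.$$

The second Hessian on the left is positive semidefinite because $2x-x'\in\mathcal U$, and the first inequality follows.

For the second inequality, let $\|u\|=1$ and $N(x)=\nabla\tilde f(x;\xi)-\nabla f(x)$. If $p=1$, then $\|\nabla N(x)u\|_{L^2}\le L_1\le\lambda$, since a variance is at most the second moment. For $p=2$ and $p=3$ respectively, Taylor's theorem gives

$$\|\rho\nabla N(x)u-N(x+\rho u)+N(x)\|\le L_2\rho^2,$$

$$\Big\|\rho\nabla N(x)u-\tfrac12\big(N(x+\rho u)-N(x-\rho u)\big)\Big\|\le L_3\rho^3.$$

Taking $L^2$ norms and using (ii) and (4.1), we obtain $\rho\|\nabla N(x)u\|_{L^2}\le2\sigma+\lambda\rho$. □

*Proof of Lemma 4.2.* We use the integral solution of a Sylvester equation (Bhatia, 1997, Chapter VII). Let $N=(\hat H+aI)_-$, so that $N(\hat H+aI)=-N^2$. Then

$$\frac{\mathrm d}{\mathrm dt}\Big[Ne^{-tN}e^{-t(H+aI)}u\Big]=Ne^{-tN}(\hat H-H)e^{-t(H+aI)}u.$$

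The bracket equals $Nu$ at $t=0$ and tends to zero as $t\to\infty$. We have $\|Ne^{-tN}\|\le\min\{L_1,1/t\}$. The vector $e^{-t(H+aI)}u$ is deterministic, so the directional hypothesis applies to it. Minkowski's inequality yields

$$\|Nu\|_{L^2}\le\delta\|u\|\int_0^\infty\min\{L_1,1/t\}e^{-at}\mathrm dt\le\delta\big(2+\log(1+L_1/a)\big)\|u\|.$$

The claim follows from $\hat H_+-H=(\hat H-H)+\hat H_-$ and $\|\hat H_--N\|\le a$. □

*Proof of Lemma 4.3.* *Solving a quadratic model.* Given $x\in\mathcal K_r$, let $\mathcal K=\mathcal K_r\cap(x+\rho\mathbb B)$ and

$$q(u)=\langle\nabla\psi(x),u-x\rangle+(u-x)^\top\nabla^2\psi(x)(u-x).$$

Form a random model $\hat q$ from $b$ fresh samples. Replace $\nabla f(x)$ by the average sample gradient, and replace $\nabla^2f(x)$ by the positive part of the average sample Hessian. Then $\hat q$ is $2\lambda$-strongly convex. Apply Lemmas 4.1 and 4.2 with $\delta=(\lambda+2\sigma/\rho)/\sqrt b$ and $a=\lambda/\sqrt b$. For every fixed $u\in\mathcal K$, they give

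$$\|\nabla\hat q(u)-\nabla q(u)\|_{L^2}\le\nu:=C\lambda\rho\sqrt{B/b}\,\log\big(e+L_1\sqrt b/\lambda\big). \tag{A.1}$$

We use the following fact, obtained by adding two optimality conditions. If $u$ minimizes $F$ on $\mathcal K$, and $u'$ minimizes an $\eta$-strongly convex function $F'$ on $\mathcal K$, then

$$\|u'-u\|\le\|\nabla F'(u)-\nabla F(u)\|/\eta. \tag{A.2}$$

Let $\eta_j=2^j\lambda$, and let $J$ be the first index with $\eta_J\ge2(L_1+\lambda)$. Using independent models $\hat q_0,\dots,\hat q_J$, compute

$$u_1=\operatorname*{argmin}_{\mathcal K}\hat q_0,\qquad u_{j+1}=\operatorname*{argmin}_{u\in\mathcal K}\Big\{\hat q_j(u)+\frac{\eta_j}2\|u-u_j\|^2\Big\}\quad(1\le j<J),$$

and set $x^+=\Pi_{\mathcal K}(u_J-\nabla\hat q_J(u_J)/\eta_J)$.

Take all envelopes of $q$ over $\mathcal K$. By (A.1) and (A.2), $\mathbb Eq^{\eta_1}(u_1)\le\min_{\mathcal K}q+\nu^2/(4\lambda)$. Let $\bar u_j$ attain the minimum in $q^{\eta_j}(u_j)$. This point is independent of $\hat q_j$, so

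$$\mathbb Eq^{\eta_{j+1}}(u_{j+1})\le\mathbb E\big[q(\bar u_j)+\eta_j\|u_{j+1}-\bar u_j\|^2\big]\le\mathbb Eq^{\eta_j}(u_j)+\frac{\nu^2}{\eta_j}.$$

Summing these inequalities and applying (3.2) to the last step gives

$$\mathbb Eq(x^+)\le\min_{\mathcal K}q+2\nu^2/\lambda. \tag{A.3}$$

*Progress of one step.* Apply the first inequality of Lemma 4.1 in both directions. For $x+z\in\mathcal K$, it gives

$$\langle\nabla\psi(x),z\rangle+\tfrac14z^\top\nabla^2\psi(x)z\le\psi(x+z)-\psi(x)\le q(x+z).$$

The left side equals $4q(x+z/4)$. Taking $z=\frac\rho{2r}(\bar y_r-x)$ and using the convexity of $\psi$, we obtain

$$\min_{\mathcal K}q\le-\frac\rho{8r}\big(\psi(x)-\psi(\bar y_r)\big).$$

Together with (A.3), this shows that

$$\mathbb E[\psi(x^+)-\psi(\bar y_r)\mid x]\le\Big(1-\frac\rho{8r}\Big)\big(\psi(x)-\psi(\bar y_r)\big)+\frac{2\nu^2}\lambda. \tag{A.4}$$

*The procedure.* Start with one stochastic gradient step on $\psi$ from $y$, with step size $1/(L_1+\lambda)$, projected onto $\mathcal K_r$. By (3.2), the expected gap is at most $(L_1+\lambda)r^2/2+\sigma^2/(2\lambda)$.

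Choose $b=\tilde O(B\rho r/w^2)$ so that $2\nu^2/\lambda\le\lambda w^2\rho/(32r)$, and iterate $x\mapsto x^+$. In (A.4), the accumulated noise is at most $\lambda w^2/4$. After $\tilde O(r/\rho)$ steps, the initial gap also contributes at most $\lambda w^2/4$. Each step uses $(J+1)b$ samples, so the total is $\tilde O(Br^2/w^2)$. □

*Proof of Lemma 4.4.* *Finding the radius.* Try $r=\rho,2\rho,4\rho,\dots$ in turn. Accept $r$ immediately if $r\ge R$. Otherwise, run $\mathrm{Newton}(y,r,\rho/8)$ independently $\lceil C\log(2R/\rho)\rceil$ times, and accept $r$ if more than half of the outputs are within $r/2$ of $y$.

Each output is within $r/4$ of $\bar y_r$ with probability at least $3/4$. Call the search good if this holds for more than half of the outputs at every radius tested. By Hoeffding's inequality and a union bound, the search is good with probability at least $1-\zeta$, where $\zeta=\rho^2/(4R^2)$.

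In a good search, an accepted radius $r<R$ has $\|\bar y_r-y\|\le3r/4$. The ball constraint is then inactive, so $\bar y_r=\bar y$. This equality also holds when $r\ge R$. A good search accepts any radius $r\ge4\|y-\bar y\|$ that it reaches, so it stops with $r\le\max\{\rho,8\|y-\bar y\|\}$. In every search, $r<2R$. It follows that

$$\mathbb P(\bar y_r\ne\bar y)\le\zeta,\qquad\mathbb Er^2\le2\rho^2+64\|y-\bar y\|^2. \tag{A.5}$$

The search costs $\tilde O(Br^2/\rho^2)$ samples.

*Reducing the bias.* Condition on $r$. Let $J=\lceil2\log_2(R/\rho)\rceil$ and $w_j=2^{-j/2}\rho/(2\sqrt{2+6J})$. Let $Y_j$ and $Y_j'$ be outputs of $\mathrm{Newton}(y,r,w_j)$, and let $I_j$ be Bernoulli with mean $2^{-j}$, all independent. Return

$$\hat y=Y_0+\sum_{j=1}^J2^jI_j(Y_j-Y'_{j-1}),$$

computing a difference only when $I_j=1$. The expected cost is $\tilde O(Br^2/\rho^2)$.

The expectations telescope to $\mathbb EY_J$, which is within $w_J\le\rho^2/(2R)$ of $\bar y_r$. By independence,

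$$\mathbb E\|\hat y-\bar y_r\|^2\le w_J^2+w_0^2+\sum_{j=1}^J2^j(w_j+w_{j-1})^2\le(2+6J)w_0^2=\frac{\rho^2}4.$$

Now average over $r$ and use (A.5). The $L^2$ error is at most $\rho/2+R\sqrt\zeta=\rho$, and the bias is at most $\rho^2/(2R)+\zeta R\le\rho^2/R$. The expected cost is as stated. □

## B. Proofs of the Lemmas in Section 5

*Proof of Lemma 5.4.* A union bound gives $|W_i|\le\theta|W|$. Hence $\|v^{(i)}-v_0\|\le\sqrt\theta$, which implies the first claim.

Let $\pi=v_0v_0^\top$. The range of $Q_i$ contains $v_0$, so $Z_i=Q_i-\pi$ is an orthogonal projection that annihilates $v_0$. For $z\perp v_0$, we have $\langle v^{(i)},z\rangle=\langle v^{(i)}-v_0,z\rangle$, and $v^{(i)}-v_0$ is supported on $W_i$. Therefore

$$\|Q_iz\|^2=\|z_{W_i}\|^2+\frac{\langle v^{(i)},z\rangle^2}{\|v^{(i)}\|^2}\le\frac{\|z_{W_i}\|^2}{1-\theta}\le2\|z_{W_i}\|^2.$$

Each word belongs to $W_i$ with probability at most $\theta$, so $\mathbb EZ_i\preceq2\theta(I-\pi)$.

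For every $k\ge1$,

$$Q_i^{\otimes k}-\pi^{\otimes k}=\sum_{j=1}^k\pi^{\otimes(j-1)}\otimes Z_i\otimes Q_i^{\otimes(k-j)}\preceq\sum_{j=1}^k\pi^{\otimes(j-1)}\otimes Z_i\otimes I^{\otimes(k-j)}.$$

Taking expectations, the last sum is at most

$$2\theta\sum_{j=1}^k\pi^{\otimes(j-1)}\otimes(I-\pi)\otimes I^{\otimes(k-j)}=2\theta(I-\pi^{\otimes k}).$$

This bound does not grow with $k$, so $\mathbb E(P_i-P)\preceq2\theta I$. Since $P_i-P$ is an orthogonal projection, the second claim follows. □

*Proof of Lemma 5.5.* In an orthonormal basis of $E_{t-1}$, write $a\in E_t$ as $(a_{ij})$ and $b\in E_{t+1}$ as $(b_{ijkl})$. Define the following cubic forms, summing over all indices:

$$q_0=\sum a_{ij}a_{jk}a_{ki},\qquad q_1=\sum a_{ij}a_{kl}b_{ijkl},$$

$$q_2=\sum a_{ij}b_{iklm}b_{jklm},\qquad q_3=\sum b_{ijkl}b_{klmn}b_{mnij}.$$

Each is the trace of a product of three matrices obtained by reshaping its arguments. The associated trilinear forms are therefore bounded by the product of the Euclidean norms of their arguments. At $(a,b)=(uv_t,u'v_{t+1})$, the four forms equal $u^3$, $u^2u'$, $uu'^2$ and $u'^3$.

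*Case (c).* Take $\Gamma_t=(q_0-3q_1+3q_2-q_3)/3$.

*Case (b).* View $a$ as a matrix on $E_{t-1}$ and $b$ as a matrix on $E_t$. At the points above, their matrix squares are $u^2v_t$ and $u'^2v_{t+1}$. Replacing one factor in one of the $q_j$ by its matrix square produces a quartic form that is still bounded by the product of the norms. Each of the five monomials in $(u-u')^4/4$ arises in this way, and we let $\Gamma_t$ be the corresponding linear combination.

*Case (a).* For $y=(a,b)\ne0$, set

$$D(y)=\frac{q_0-q_1+q_2-q_3}{\|a\|^2+\|b\|^2},\qquad D(0)=0,\qquad\Gamma_t=\chi\circ D.$$

Then $D(uv_t,u'v_{t+1})=u-u'$. The product rule gives $\|\nabla^jD(y)\|\le C\|y\|^{1-j}$ for $0\le j\le4$, with no dependence on the dimension. By the chain rule, for $1\le j\le4$,

$$\|\nabla^j\Gamma_t(y)\|\le C\sum_{k=1}^j|\chi^{(k)}(D(y))|\,\|y\|^{k-j}. \tag{B.1}$$

The function $\chi''$ is a constant multiple of $z^2/(1+z^2)$. Hence $|\chi^{(k)}(z)|\le C|z|^{j-k}$ whenever $1\le k\le j$ and $j\in\{2,3,4\}$. By (B.1), the derivatives of $\Gamma_t$ of orders two, three and four are bounded by an absolute constant away from the origin.

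Using $|\chi^{(k)}(z)|\le C|z|^{4-k}$ instead gives $\|\nabla^j\Gamma_t(y)\|\le C\|y\|^{4-j}$. Thus $\Gamma_t$ is $C^3$ at the origin, where its first three derivatives vanish. These derivatives are therefore $C$-Lipschitz on the whole space. □
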